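# The strongest derivative-based necessary optimality condition for bilevel programming problems is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the derivatives at one point can say about local optimality in an optimistic bilevel programming problem. The lower-level problem is convex and satisfies Slater's condition, and the leader's constraint set is polyhedral. We first derive a necessary optimality condition in terms of first and second derivatives that needs no further qualification. Under a rank condition it is the strongest necessary condition based on these derivatives, for a $C^1$ upper and a $C^2$ lower level, and for fixed numbers of variables it can be verified in polynomial time. We then show that without the rank condition the strongest condition is undecidable. This happens with ten upper-level variables, five lower-level variables and a lower-level linear program whose matrix depends on the parameter; the number of constraints is not bounded. Moreover, every correct algorithmic test that uses only derivatives at the point, of any order, misses infinitely many points whose nonoptimality already follows from the first and second derivatives.

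*Keywords:* Bilevel programming; Necessary optimality conditions; Undecidability

*Mathematics Subject Classifications 2020:* 90C46; 90C31; 03D35

## 1. Introduction

In a bilevel programming problem the leader selects $x\in X\subseteq\mathbb R^n$, and the follower answers with an element of

$$\Psi(x):=\operatorname*{argmin}_{y\in\mathbb R^m}\{f(x,y)\colon g_i(x,y)\le 0,\ i=1,\dots,p\}. \tag{1}$$

We consider the optimistic problem

$$\min\{F(x,y)\colon (x,y)\in M\},\qquad M:=\{(x,y)\colon x\in X,\ y\in\Psi(x)\}, \tag{2}$$

near a feasible point, which we move to the origin. The following is assumed throughout.

* $F$ is of class $C^1$. The functions $f,g_i$ are of class $C^2$ and convex in $y$.
* $0\in\Psi(0)$, and Slater's condition holds for (1) at $x=0$.
* $X$ is a convex polyhedral cone, and $F,f,g_i$ vanish at the origin.

If $X$ is a convex polyhedron, the last item is only a normalization, since inactive constraints do not affect $M$ near the origin.

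Local optimality refers to a neighborhood in the variables $z=(x,y)$. Every local optimistic solution in the sense of [10, Definition 1.1] is locally optimal in this sense. The converse holds if $\Psi$ is single-valued and continuous near $x=0$. All problems that we construct in order to obtain a local optimal solution have this property, so our results are valid for both notions.

There are several approaches to necessary optimality conditions for (2). One replaces (1) by its Karush–Kuhn–Tucker (KKT) conditions, but this can change the local solutions if the multipliers are not unique [9]. Another uses the optimal value function together with a calmness assumption [2,20].

Dempe, Dutta and Lohse [10] work instead with the contingent cone to $M$ and with the coderivative of the normal cone mapping. For an inverse linear program satisfying a rank condition, they verify local optimality in polynomial time. They close by asking whether the coderivative can be written with first and second derivatives of the constraints, and they call for computationally tractable optimality conditions. Generalized derivatives of normal cone mappings have since been computed under weak assumptions [12,13]. This has led to conditions sharper than M-stationarity [14] and to second-order conditions [4].

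We ask where this process of sharpening ends, whichever tool is used. The viewpoint is that of Arnold's local problems of analysis [1].

*Definition 1.1* The *derivative data* of problem (2) consist of $X$, the gradient of $F$, and the gradients and Hessians of $f,g_1,\dots,g_p$ at the origin. A *realization* of these data is any problem that satisfies the standing assumptions and has the same derivative data. The data are *compatible* (with optimality) if the origin is a local optimal solution of at least one realization.

Every necessary optimality condition formulated in the derivative data must hold for all compatible data. This includes statements of the form "a constraint qualification implies stationarity", provided both parts refer only to these data. Compatibility is itself a necessary condition, so it is the strongest one. For a one-level program satisfying the Mangasarian–Fromovitz condition, the corresponding first-order notion is just the KKT condition, because a KKT point solves the linearized program.

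In section 2 we give an explicit necessary condition (Theorem 2.1). We prove that it is equivalent to compatibility under a rank condition (Theorem 2.2), which allows both the follower's solution and his multipliers to be nonunique.

Section 3 contains the main result. Without the rank condition, compatibility is undecidable, already for $X=\mathbb R^{10}$ and $m=5$ with $p$ unbounded. No algorithm can even recognize all incompatible data, and access to higher derivatives does not help (Theorem 3.2).

It is known that checking local optimality in linear bilevel programming is NP-hard [19] and that polynomial bilevel programming is $\Sigma_2^p$-hard [5]. These results concern the cost of decidable questions about a completely specified problem. Our result says that the best derivative-based condition cannot be evaluated at any cost. Its topological input is a theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [7]. Franek and Krčál [11] used that theorem to show that solvability of equations under all continuous perturbations of a given size is undecidable, and we owe to them the link between robust solvability and the extension of maps. In our setting the perturbations are smooth, vanish to higher order at one point and must preserve convexity, and the topology has to be encoded in a parametric linear program.

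## 2. Optimality conditions using directional lower-level problems

### 2.1. *The general case*

Gradients are row vectors. Put $g_0:=f$ and

$$c:=\nabla F(0),\qquad a_i:=\nabla g_i(0),\qquad Q_i:=\nabla^2g_i(0),\qquad i=0,\dots,p.$$

Superscripts $x,y$ denote blocks. The Lagrangian $L(z,\lambda)=f(z)+\sum_{i=1}^p\lambda_ig_i(z)$ has at $z=0$ the gradient and Hessian

$$a(\lambda):=a_0+\sum_{i=1}^p\lambda_ia_i,\qquad Q(\lambda):=Q_0+\sum_{i=1}^p\lambda_iQ_i.$$

For $\lambda\ge0$ the block $Q^{yy}(\lambda)$ is positive semidefinite.

A Slater point $\hat v$ satisfies $a_i^y\hat v<0$ for $i=1,\dots,p$. Hence the multiplier set $\Lambda:=\{\lambda\ge0\colon a^y(\lambda)=0\}$ is a nonempty polytope. Multiplication by $\hat v$ also gives the following familiar fact: if $z^k\to0$, $\lambda^k\ge0$ and $\nabla_yL(z^k,\lambda^k)\to0$, then $\{\lambda^k\}$ is bounded and its accumulation points lie in $\Lambda$.

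For $u\in X$ let $P(u)$ and $\Lambda(u)$ be the solution sets of the dual pair of linear programs

$$\min_v\{a_0(u,v)\colon a_i(u,v)\le0,\ i=1,\dots,p\},\qquad \max_{\lambda\in\Lambda}a^x(\lambda)u. \tag{3}$$

Both sets are nonempty. For $u,u'\in X$ define

$$\Phi_{u,u'}(v):=\max_{\lambda\in\Lambda(u)}\Big\{a^x(\lambda)u'+\tfrac12(u,v)^\top Q(\lambda)(u,v)\Big\},\qquad S(u,u'):=\operatorname*{argmin}_{v\in P(u)}\Phi_{u,u'}(v). \tag{4}$$

This convex problem is the auxiliary problem of sensitivity analysis for the path $x=tu+t^2u'$, see [6,18]. We impose no second-order sufficient condition, so $S(u,u')$ can be empty or unbounded. We therefore also need the cone

$$W(u):=\big\{w\colon a_i^yw\le0,\ i=0,\dots,p;\quad Q^{yy}(\lambda)w=0,\ w^\top Q^{yx}(\lambda)u\le0\ \ \forall\lambda\in\Lambda(u)\big\}.$$

By its definition,

$$v+w\in P(u)\quad\text{and}\quad\Phi_{u,u'}(v+w)\le\Phi_{u,u'}(v)\qquad\forall v\in P(u),\ w\in W(u). \tag{5}$$

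The following lemma is closely related to the upper estimates for graphical derivatives in [12]. We prove it in the form needed here.

**LEMMA 2.1** *Let $t_k\downarrow0$, and let $z^k=(x^k,y^k)$ and $\lambda^k$ satisfy*

$$x^k\in X,\qquad g(z^k)\le0,\qquad\lambda^k\ge0,\qquad(\lambda^k)^\top g(z^k)=0.$$

*Assume that $z^k/t_k\to d=(u,v)$ and $\nabla_yL(z^k,\lambda^k)/t_k\to\xi$. Then $v\in P(u)$, and there is $u'\in X$ with*

$$\Phi_{u,u'}(\tilde v)\ge\Phi_{u,u'}(v)+\xi(\tilde v-v)\qquad\forall\tilde v\in P(u). \tag{6}$$

*If $x^k=t_ku+t_k^2u'$ for a fixed $u'\in X$, then* (6) *holds with this $u'$.*

*Proof* Passing to a subsequence, let $\lambda^k\to\lambda\in\Lambda$ and let $J=\{i\colon\lambda_i^k>0\}$ be independent of $k$. Then $a_id\le0$ for $i\ge1$, and $J\subseteq I:=\{i\ge1\colon a_id=0\}$. Complementary slackness in (3) gives $v\in P(u)$ and $\lambda\in\Lambda(u)$. It also shows that every element of $\Lambda(u)$ vanishes outside $I$.

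Put $Z=X\times\mathbb R^m$ and $\zeta^k=z^k/t_k^2$. In the situation of the last assertion, put instead $Z=\{u'\}\times\mathbb R^m$ and $\zeta^k=(z^k-t_kd)/t_k^2$. In both cases $\zeta^k\in Z$ and

$$a_i\zeta^k-g_i(z^k)/t_k^2\longrightarrow-\tfrac12d^\top Q_id,\qquad i\in I.$$

The vectors $(a_i\zeta+s_i)_{i\in I}$ with $\zeta\in Z$, $s\ge0$ and $s_i=0$ for $i\in J$ form a polyhedron, which is closed. Hence there is $\zeta=(u',v')\in Z$ with

$$a_i\zeta+\tfrac12d^\top Q_id\le0\quad(i\in I),\qquad\text{with equality for }i\in J.$$

For every $\tilde\lambda\in\Lambda(u)$ it follows that

$$a^x(\tilde\lambda)u'+\tfrac12d^\top Q(\tilde\lambda)d=a(\tilde\lambda)\zeta+\tfrac12d^\top Q(\tilde\lambda)d\le a_0\zeta+\tfrac12d^\top Q_0d,$$

with equality for $\tilde\lambda=\lambda$. Thus $\lambda$ attains the maximum defining $\Phi_{u,u'}(v)$.

Now let $\tilde v\in P(u)$ and $\tilde d=(u,\tilde v)$. We have

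$$a^y(\lambda^k)(\tilde v-v)=\sum_{i\in J}\lambda_i^ka_i\tilde d\le0,\qquad \nabla_zL(z^k,\lambda^k)=a(\lambda^k)+t_kd^\top Q(\lambda)+o(t_k).$$

Since $Q^{yy}(\lambda)$ is positive semidefinite, this yields

$$\xi(\tilde v-v)\le d^\top Q(\lambda)(\tilde d-d)\le\tfrac12\tilde d^\top Q(\lambda)\tilde d-\tfrac12d^\top Q(\lambda)d\le\Phi_{u,u'}(\tilde v)-\Phi_{u,u'}(v).\qquad\square$$

**THEOREM 2.1** *If the origin is a local optimal solution of* (2)*, then the following condition holds.*

(NC) *For all $u,u'\in X$ at least one of these statements is true:*

(a) *there is $v\in S(u,u')$ with $c^xu+c^yv\ge0$;*

(b) *there is $w\in W(u)\setminus\{0\}$ with $c^yw\ge0$.*

*Proof* Fix $u,u'\in X$, $v^0\in P(u)$ and $t_k\downarrow0$. Put $x^k=t_ku+t_k^2u'$ and $\hat y^k=t_kv^0+C_0t_k^2\hat v$. If $C_0$ is sufficiently large, Taylor expansion gives a constant $C$ such that, for large $k$, the point $y=\hat y^k$ satisfies

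$$g(x^k,y)\le0,\qquad f(x^k,y)\le t_ka_0(u,v^0)+Ct_k^2. \tag{7}$$

Let $y^k$ solve (1) for $x=x^k$ with the additional constraint $\|y\|\le1$. Then $y^k$ also satisfies (7). We may assume that $y^k\to y^*$, and (7) implies $y^*\in\Psi(0)$. If $y^*=0$, the additional constraint is eventually inactive. In that case $y^k\in\Psi(x^k)$ by convexity, and hence $F(x^k,y^k)\ge0$ for large $k$.

(i) Suppose that $y^k/t_k\to v$ along a subsequence. Then $y^*=0$ and $c(u,v)\ge0$. Lemma 2.1 with $\xi=0$ gives $v\in S(u,u')$, so (a) holds.

(ii) Otherwise $\|y^k\|/t_k\to\infty$, and we may assume that $y^k/\|y^k\|\to w$. If $y^*=0$, dividing $F(x^k,y^k)\ge0$ by $\|y^k\|$ gives $c^yw\ge0$. If $y^*\ne0$, the segment from the origin to $(0,y^*)$ lies in $M$, and again $c^yw\ge0$.

It remains to show $w\in W(u)$. Fix $s>0$. For large $k$ the point

$$\hat y^k+\frac{st_k}{\|y^k\|}(y^k-\hat y^k)=t_k(v^0+sw)+o(t_k)$$

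satisfies (7) by convexity. Dividing by $t_k$, passing to the limit and using that $s$ is arbitrary, we get $a_i^yw\le0$ for $i=0,\dots,p$.

Let $\lambda\in\Lambda(u)$. We have $L\le f$ at feasible points, and $a^x(\lambda)u=a_0(u,v^0)$. Second-order expansion of $L$ and (7) therefore give

$$a^x(\lambda)u'+\tfrac12(u,v^0+sw)^\top Q(\lambda)(u,v^0+sw)\le C\qquad\forall s>0.$$

As $Q^{yy}(\lambda)$ is positive semidefinite, this forces $Q^{yy}(\lambda)w=0$ and then $w^\top Q^{yx}(\lambda)u\le0$. Thus (b) holds. $\square$

*Remark 2.1* Under a strong second-order sufficient condition, $W(u)=\{0\}$ and $S(u,0)$ consists of the directional derivative of the follower's solution [18]. The case $u'=0$ of (NC) is then the classical necessary condition, see [8]. In general, (a) asks only that the element of $S(u,u')$ least favorable to the leader gives no descent. So the necessary condition for the optimistic problem has a pessimistic form.

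*Example 2.1* Let $X=\mathbb R$ and let the follower solve

$$\min_y\{y_2\colon y_1-y_2\le0,\ -y_1-y_2\le0,\ x-y_2\le0\}.$$

Here $W(u)=\{0\}$. The set $S(u,u')$ equals $\{0\}$ for $u\le0$ and $[-u,u]\times\{u\}$ for $u>0$. For $c=(c_0,c_1,c_2)$, condition (NC) reads

$$c_0\le0,\qquad c_0+|c_1|+c_2\ge0.$$

M-stationarity for the KKT reformulation gives no information here. The gradients $a_1,a_2,a_3$ span $\mathbb R^3$, so it holds for every $c$ and every $\lambda\in\Lambda$, with multiplier zero for the equation $\nabla_yL=0$.

On the other hand, "there is $v$" in (a) cannot be replaced by "for all $v$". Take $F=y_1$ and $f=y_2+(y_1-y_2)^4$. The follower chooses $y_1=y_2=\max\{x,0\}$, so the origin is optimal, although $v=(-1,1)\in S(1,0)$ gives $c(1,v)<0$.

### 2.2. *The full-rank case*

We say that the *rank condition* (RC) holds if for every $u\in X$ there is $\lambda\in\Lambda(u)$ with

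$$\operatorname{rank}\begin{pmatrix}\nabla^2_{yy}L(0,\lambda)\\ \nabla_yg(0)\end{pmatrix}=m. \tag{8}$$

It is satisfied if the gradients $a_1^y,\dots,a_p^y$ span $\mathbb R^m$, for instance at any vertex solution of a linear lower-level problem. It is also satisfied if the second-order sufficient condition holds for each multiplier.

**THEOREM 2.2** *Let* (RC) *be satisfied. Then the derivative data are compatible if and only if* (NC) *holds. In that case there is a realization for which the origin is a strict local optimal solution and $\Psi$ is single-valued and continuous near $x=0$.*

The proof adds to the follower's objective a higher-order term that works against the leader. This is a local variant of Molodtsov's device for approximating pessimistic solutions, see [15].

*Proof* Necessity is Theorem 2.1. Assume (NC).

(i) Define

$$l_\eta(z):=-cz+\eta\sum_{i=1}^pa_iz,\qquad\gamma(z):=\Big(\int_0^1\max\{0,l_\eta(z)\}^3\,d\eta\Big)^{1/3}.$$

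The function $\gamma$ is convex and positively homogeneous, and $\gamma(z)>0$ whenever $cz<0$. On the open set $\{\gamma>0\}$ it is of class $C^2$, with

$$\nabla\gamma(z)e=\gamma(z)^{-2}\int_0^1\max\{0,l_\eta(z)\}^2\,l_\eta(e)\,d\eta. \tag{9}$$

Differentiating again and using Hölder's inequality, we find $C$ such that $\gamma$ is Lipschitz with constant $C$ and $\|\nabla^2\gamma\|\le C/\gamma$ on $\{\gamma>0\}$.

Let $u,u'\in X$, $v\in P(u)$, $d=(u,v)$ and $cd<0$. We claim that (6) fails for $\xi=-\kappa\nabla_y\gamma(d)$ whenever $\kappa>0$. It suffices to find $\tilde v\in P(u)$ with

$$\Phi_{u,u'}(\tilde v)\le\Phi_{u,u'}(v),\qquad\nabla_y\gamma(d)(\tilde v-v)<0.$$

If (a) holds, take $\tilde v\in S(u,u')$ with $c(u,\tilde v)\ge0$. Then $l_\eta(u,\tilde v)\le0$ for all $\eta\ge0$, so $\gamma(u,\tilde v)=0$. Convexity gives $\nabla_y\gamma(d)(\tilde v-v)\le-\gamma(d)<0$.

If (b) holds with a vector $w$, then (RC) implies $a_i^yw<0$ for some $i\ge1$. Hence $l_\eta(0,w)<0$ for all $\eta>0$. By (5) and (9) we can take $\tilde v=v+w$.

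(ii) Let $\bar g_i$ be the second-order Taylor polynomial of $g_i$, and let $\bar f$ be that of $f$ plus $\|y\|^4$. These functions satisfy the standing assumptions and have the given derivatives. Denote their Lagrangian by $\bar L$.

For $j=1,2,\dots$ put $Z_j=\{z\colon cz\le-\|z\|/j\}$. Choose a nonincreasing sequence $\alpha_j>0$ with $\gamma(z)\ge\alpha_j\|z\|$ on $Z_j$. For each $j$ there is $\varepsilon_j>0$ such that the system

$$\begin{gathered}x\in X,\qquad z\in Z_j,\qquad0<\|z\|\le\varepsilon_j,\qquad\frac{\alpha_j}{2j}\le\kappa\le C,\\ \nabla_y\bar L(z,\lambda)=-\kappa\|z\|\nabla_y\gamma(z),\qquad\bar g(z)\le0,\qquad\lambda\ge0,\qquad\lambda^\top\bar g(z)=0\end{gathered} \tag{10}$$

has no solution $(z,\lambda,\kappa)$. Otherwise there would be solutions with $t_k=\|z^k\|\downarrow0$, $z^k/t_k\to d$ and $\kappa_k\to\kappa>0$. Then $cd<0$, and Lemma 2.1 would give (6) with $\xi=-\kappa\nabla_y\gamma(d)$, contrary to (i). We may assume that $\varepsilon_j$ decreases strictly to zero.

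(iii) Choose a continuous nondecreasing function $\beta\colon[0,\infty)\to[0,1]$ with $\beta(0)=0$ and $\beta(\alpha_j\varepsilon_{j+1}/2)=1/j$ for all $j$. Define $\psi$ by $\psi''=\beta$ and $\psi(0)=\psi'(0)=0$. Then

$$\tfrac s2\,\beta(\tfrac s2)\le\psi'(s)\le s\beta(s). \tag{11}$$

The function $\psi\circ\gamma$ is convex. On $\{\gamma>0\}$ its value, gradient and Hessian are bounded by constant multiples of $\gamma^2\beta(\gamma)$, $\gamma\beta(\gamma)$ and $\beta(\gamma)$, respectively. Since $\gamma$ is Lipschitz, $\psi\circ\gamma$ is therefore of class $C^2$ everywhere, and its gradient and Hessian vanish where $\gamma=0$.

Let the follower minimize $\bar f+\psi\circ\gamma$ subject to $\bar g\le0$. This objective has the prescribed derivatives at the origin. It is strictly convex in $y$ and coercive locally uniformly in $x$. By Slater's condition, the new mapping $\Psi$ is single-valued and continuous near $x=0$ [3], and its values satisfy the KKT conditions.

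Let $j$ be large, and let $z$ be a point of the new set $M$ with $\varepsilon_{j+1}<\|z\|\le\varepsilon_j$. If $z\in Z_j$, then by (11) the KKT conditions give a solution of (10) with $\kappa=\psi'(\gamma(z))/\|z\|$. This is impossible, so $cz>-\|z\|/j$.

Thus $cz\ge-o(\|z\|)$ on $M$, which means that $-c$ is a regular normal to $M$ at the origin. By [17, Theorem 6.11], there is then a $C^1$ function with gradient $c$ at the origin whose minimum over $M$ is attained only there. We normalize it to vanish at the origin and take it as the leader's objective. $\square$

**COROLLARY 2.1** *Let $n$ and $m$ be fixed. For rational derivative data satisfying* (RC)*, with $X$ given by linear inequalities, compatibility can be decided in polynomial time.*

*Proof* A vertex of $\Lambda$ has at most $m$ positive components, so the vertices can be listed in polynomial time. As $\Lambda(u)$ is a face of $\Lambda$, only vertices are needed in (3), in (4) and in the definition of $W(u)$. Hence (NC) is a sentence of the form $\forall u,u'\ \exists v,w\ \forall\tilde v$ involving polynomially many inequalities of degree at most two. It has $2n+3m$ real variables. For a fixed number of variables such sentences can be decided in polynomial time [16]. $\square$

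*Remark 2.2* Condition (RC) cannot be dropped from Theorem 2.2. Let $X=\mathbb R^2$, $m=1$, $p=0$, $f=x_1y$ and $F=x_2$. Then (b) always holds. But for every realization, $M$ is locally a surface tangent to the plane $x_1=0$, so the origin is never optimal. One might hope to cover all such cases by refining (NC). The next section shows that no decidable refinement does so.

## 3. Optimality conditions using derivatives of arbitrary order

### 3.1. *The extension problem*

We use the following result [7, Theorem 1.1(a), with $k=2$].

> There is a triangulation $Y$ of the 2-sphere for which the following problem is undecidable. Given finite simplicial complexes $A\subseteq\Delta$ with $\dim\Delta=4$ and a simplicial map $\varphi\colon A\to Y$, decide whether $\varphi$ has a continuous extension $|\Delta|\to|Y|$.

Here $|\Delta|$ is the geometric realization of $\Delta$. By the homotopy extension property, the answer depends only on the homotopy class of $\varphi$. This permits two normalizations.

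First, let $\Theta\subset\mathbb R^3$ be a tetrahedron with integer vertices and with $0$ in its interior. Send the vertices of one triangle of $Y$ to three different vertices of $\Theta$, and all other vertices to the fourth. This defines a simplicial map $Y\to\partial\Theta$ of degree $\pm1$, which is a homotopy equivalence. So we may take $Y=\partial\Theta$. By radial projection, it then makes no difference whether the extension takes its values in $\partial\Theta$ or in $\mathbb R^3\setminus\{0\}$.

Second, we may assume that $A$ is *full*: a simplex of $\Delta$ belongs to $A$ if all its vertices do. To achieve this, pass to the barycentric subdivision and send the barycenter of each simplex of $A$ to the image of one of its vertices. We also exclude the trivial case $A=\emptyset$.

Let $\{1,\dots,N\}$ be the vertex set of $\Delta$ and $V$ that of $A$. Simplices are identified with their vertex sets. Put

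$$b_i:=\varphi(i)\in\mathbb R^3\quad(i\in V),\qquad b_i:=0\quad(i\notin V).$$

Since $\varphi$ maps each simplex into a proper face of $\Theta$,

$$\sum_{i\in\sigma}\omega_ib_i\ne0\qquad\text{for all }\sigma\in A\text{ and all nonzero }\omega\in\mathbb R_+^\sigma. \tag{12}$$

### 3.2. *The case of a linear lower level*

We now encode $(\Delta,A,\varphi)$ in a bilevel programming problem. The first step uses the classical argument for the neighborliness of cyclic polytopes. For $x\in\mathbb R^{10}$ let

$$\ell_i(x):=\sum_{l=1}^{10}i^{\,l}x_l,\qquad\rho(x):=\max_{1\le i\le N}\ell_i(x),\qquad I(x):=\{i\colon\ell_i(x)=\rho(x)\}.$$

A nonempty simplex $\sigma\in\Delta$ has at most five vertices. Hence we can define $x^\sigma\in\mathbb Q^{10}$ by the polynomial identity

$$\sum_{l=1}^{10}x_l^\sigma T^l=1-\prod_{i\in\sigma}(1-T/i)^2.$$

Then $x_1^\sigma>0$. Moreover, $\ell_i(x^\sigma)\le1$, with equality if and only if $i\in\sigma$.

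Let $R=\sum_{l=1}^{10}N^l$. Choose an integer $R'$ such that $x_1^\sigma<R'$ and $|x_l^\sigma|\le R'x_1^\sigma$ for all $\sigma$ and $l$. Let $\pi_j$ run through the following linear functions:

* the averages $|\tau|^{-1}\sum_{i\in\tau}\ell_i(x)$, for all nonempty $\tau\subseteq\{1,\dots,N\}$ with $\tau\notin\Delta$;
* the function $x_1/R'$;
* the functions $R(\pm x_l-R'x_1)$, $l=1,\dots,10$.

Put $\mu(x):=\max_j\pi_j(x)$. A set $\tau\notin\Delta$ is not contained in any simplex, so $0<\mu(x^\sigma)<1$ for all $\sigma$. Fix a rational number $\theta$ with $\max_\sigma\mu(x^\sigma)<\theta<1$, and consider the closed cone

$$D:=\{x\colon\mu(x)\le\theta\rho(x)\}.$$

**LEMMA 3.1** (i) *Every $x\in D\setminus\{0\}$ satisfies $x_1>0$ and $\rho(x)>0$.*

(ii) *There is a continuous map $\iota\colon|\Delta|\to\mathbb R^{10}$ such that for all $q\in|\Delta|$ the point $u=\iota(q)$ satisfies $u_1>0$, $\rho(u)=1$ and $\mu(u)<\theta$, and $I(u)$ is a subset of the smallest simplex containing $q$.*

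*Proof* (i) If $x\ne0$ and $x_1\le0$, then $\mu(x)\ge R\|x\|_\infty>\theta\rho(x)$, so $x\notin D$. If $x\in D$ and $x_1>0$, then $\theta\rho(x)\ge\mu(x)\ge x_1/R'>0$.

(ii) Send the barycenter of $\sigma$ to $x^\sigma$, and extend affinely over the simplices of the barycentric subdivision. Then $u$ is a convex combination, with positive weights, of points $x^{\sigma_0},\dots,x^{\sigma_l}$. Here $\sigma_0\subset\dots\subset\sigma_l$, and $\sigma_l$ is the smallest simplex containing $q$. Hence $u_1>0$, $\rho(u)=1$ and $I(u)=\sigma_0$. Convexity of $\mu$ gives $\mu(u)<\theta$. $\square$

Write $y=(r,s,w)\in\mathbb R\times\mathbb R\times\mathbb R^3$ and consider the problem

$$\begin{gathered}\min_{x,y}\big\{s-\theta r+\|w\|^2\colon x\in\mathbb R^{10},\ y\in\Psi(x)\big\},\\ \Psi(x)=\operatorname*{argmin}_y\big\{r+s\colon\ \ell_i(x)+x_1b_i^\top w-r\le0\ \ \forall i,\quad\pi_j(x)-s\le0\ \ \forall j\big\}.\end{gathered} \tag{13}$$

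Its coefficients are rational and can be computed from $(\Delta,A,\varphi)$. The standing assumptions are satisfied, and Slater's condition holds for every $x$. The matrix in (8) has rank $2=m-3$.

**THEOREM 3.1** *The following statements are equivalent.*

(i) *The derivative data of* (13) *are compatible.*

(ii) *The map $\varphi$ has a continuous extension $|\Delta|\to\partial\Theta$.*

(iii) *For every sufficiently large integer $\nu$ there is a homogeneous polynomial map $h\colon\mathbb R^{10}\to\mathbb R^3$ of degree $\nu$ with rational coefficients such that the origin is a strict local optimal solution of* (13) *after the follower's objective is replaced by*

$$f_h(x,y)=r+s+h(x)^\top w+\|y\|^{2\nu+2}. \tag{14}$$

The function $f_h$ is strictly convex in $y$ and coercive locally uniformly in $x$. So the follower's solution in (iii) is unique and depends continuously on $x$. At the origin, $f_h$ and $r+s$ have the same derivatives up to order $\nu$.

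*Proof* The implication (iii) ⇒ (i) follows from the last observation.

(i) ⇒ (ii). Let $F,f,g$ be a realization for which the origin is a local optimal solution. Consider the regularized lower-level problem

$$\hat\Psi(x):=\operatorname*{argmin}_y\{f(x,y)+\tfrac12\|w\|^2\colon g(x,y)\le0\}. \tag{15}$$

For $x=0$, the gradient inequality shows that feasible points have $r,s\ge0$ and objective value at least $r+s+\frac12\|w\|^2$. Thus $\hat\Psi(0)=\{0\}$.

Add for a moment the constraint $\|y\|\le1$. By Slater's condition, the resulting solution mapping has nonempty values and is upper semicontinuous near $x=0$ [3]. For small $x$ its values lie in the open unit ball, so by convexity they equal $\hat\Psi(x)$. All elements of $\hat\Psi(x)$ have the same component $w$, because $\|w\|^2$ is strictly convex. This component $w(x)$ is therefore a continuous function near $x=0$.

We next describe its behavior on small copies of $\iota(|\Delta|)$. Let $t_k\downarrow0$ and $q^k\to q$ in $|\Delta|$. Put $u=\iota(q)$ and $x^k=t_k\iota(q^k)$, and take $y^k=(r^k,s^k,w^k)\in\hat\Psi(x^k)$. Then $z^k=(x^k,y^k)\to0$.

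Along a subsequence the multipliers of (15) converge to an element of $\Lambda$. In this limit the multipliers of each of the two groups of constraints sum to one. Hence each group contains an active constraint for large $k$. Denote the multipliers of the first group by $\lambda_i^k\to\lambda_i$. Feasibility, the active constraints and the KKT equation for $w$ give

$$r^k=\rho(x^k)+O(\|z^k\|^2),\qquad s^k=\mu(x^k)+O(\|z^k\|^2),\qquad w^k+x_1^k\sum_i\lambda_i^kb_i=o(\|z^k\|).$$

It follows that $\|z^k\|=O(t_k)$, $r^k/t_k\to1$ and $s^k/t_k\to\mu(u)$. If $\lambda_i>0$, the $i$th constraint is eventually active, so $\ell_i(u)=1$ and $i\in I(u)$. Consequently,

$$\frac{F(z^k)}{t_k}\to\mu(u)-\theta<0,\qquad-\frac{w^k}{t_k}\to u_1\sum_{i\in I(u)}\lambda_ib_i,\qquad\sum_{i\in I(u)}\lambda_i=1. \tag{16}$$

Define the continuous maps $\varphi_t(q):=-w(t\iota(q))/t$ on $|\Delta|$. We prove two facts for all sufficiently small $t>0$.

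First, $\varphi_t$ has no zero. Otherwise there are sequences as above with $w^k=0$. The gradient of the regularizing term then vanishes at $y^k$, so $y^k$ satisfies the KKT conditions of the unregularized lower-level problem. Hence $z^k\in M$. By (16), $F(z^k)<0$ for large $k$, which contradicts local optimality.

Second, $(1-\alpha)\varphi(q)+\alpha\varphi_t(q)\ne0$ for all $q\in|A|$ and $\alpha\in[0,1]$. Otherwise compactness and (16) give $q\in|A|$ and $\alpha\in[0,1]$ with

$$(1-\alpha)\varphi(q)+\alpha u_1\sum_{i\in I(u)}\lambda_ib_i=0.$$

The smallest simplex $\sigma$ containing $q$ belongs to $A$, and $I(u)\subseteq\sigma$. So the left-hand side is a nonnegative combination of the $b_i$, $i\in\sigma$, with total weight $1-\alpha+\alpha u_1>0$. This contradicts (12).

Thus $\varphi$ is homotopic in $\mathbb R^3\setminus\{0\}$ to the restriction of $\varphi_t\colon|\Delta|\to\mathbb R^3\setminus\{0\}$. Statement (ii) follows.

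(ii) ⇒ (iii). Let $\bar\varphi$ be an extension of $\varphi$. By Lemma 3.1(i), the set $D_1:=\{x\in D\colon x_1=1\}$ is compact, and there is $\varepsilon>0$ with $\rho-\mu\ge\varepsilon$ on $D_1$.

For $x\in D_1$, the average of the $\ell_i(x)$ over the nonempty set $\{i\colon\ell_i(x)>\rho(x)-\varepsilon\}$ exceeds $\mu(x)$. By the definition of $\mu$, this set is a simplex of $\Delta$. Define continuous weights supported on it by

$$\omega_i(x):=\max\{0,\ell_i(x)-\rho(x)+\varepsilon\}\cdot\begin{cases}1,&i\in V,\\ \rho(x)-\max_{j\in V}\ell_j(x),&i\notin V.\end{cases}$$

At least one index in $I(x)$ has positive weight. After normalization, the weights are the barycentric coordinates of a point $q(x)\in|\Delta|$ that depends continuously on $x$. We claim that $e(x):=\bar\varphi(q(x))$ satisfies

$$-e(x)\notin\operatorname{cone}\{b_i\colon i\in I(x)\}\qquad\forall x\in D_1, \tag{17}$$

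where cone denotes the set of all nonnegative combinations.

If $I(x)\cap V=\emptyset$, the cone is $\{0\}$, whereas $e(x)\ne0$. If $I(x)\cap V\ne\emptyset$, all weights outside $V$ vanish. As $A$ is full, the support $\sigma$ of $\omega(x)$ is then a simplex of $A$, and it contains $I(x)\cap V$. So $e(x)$ is a convex combination of the $b_i$, $i\in\sigma$, and (17) follows from (12).

The set of pairs $(x,e)\in D_1\times\mathbb R^3$ with $-e\in\operatorname{cone}\{b_i\colon i\in I(x)\}$ is closed, because $I(x')\subseteq I(x)$ for $x'$ near $x$. Hence (17) persists under uniformly small changes of the map $e$. By the Weierstrass theorem we may assume that $e$ is a polynomial map in $x_2,\dots,x_{10}$ with rational coefficients. For $\nu\ge\max\{2,\deg e\}$ put $h(x):=x_1^\nu e(x/x_1)$. This is a homogeneous polynomial map of degree $\nu$.

Suppose that the origin is not a strict local optimal solution when the follower minimizes (14). Then there are feasible points $0\ne z^k\to0$ with $F(z^k)\le0$. Since $\Psi(0)=\{0\}$, we have $x^k\ne0$. By the KKT equations for $r$ and $s$, each group of constraints contains an active one for large $k$. Therefore

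$$r^k=\rho(x^k)+o(\|x^k\|),\qquad s^k=\mu(x^k),$$

and

$$0\ge F(z^k)=\mu(x^k)-\theta\rho(x^k)+\|w^k\|^2+o(\|x^k\|). \tag{18}$$

By (18), every accumulation point of $x^k/\|x^k\|$ lies in $D$. Passing to a subsequence, we thus have $t_k:=x_1^k>0$ and $x^k/t_k\to u\in D_1$. Inequality (18) also gives $\|w^k\|^2=O(t_k)$, so $\|y^k\|=O(t_k^{1/2})$.

For large $k$, every active constraint of the first group has its index in $I(u)$. The KKT equation for $w$ then yields

$$-h(x^k)-(2\nu+2)\|y^k\|^{2\nu}w^k=t_k\sum_i\lambda_i^kb_i\in\operatorname{cone}\{b_i\colon i\in I(u)\}.$$

The second term on the left is $O(t_k^{\nu+1/2})$. Dividing by $t_k^\nu$ and passing to the limit, we obtain $-e(u)\in\operatorname{cone}\{b_i\colon i\in I(u)\}$. This contradicts (17). $\square$

### 3.3. *Undecidability*

To cover conditions of higher order as well, we use a broad notion of a verifiable condition. Let $\mathcal P$ be the class of problems (2) that satisfy the standing assumptions, have $X=\mathbb R^{10}$ and $m=5$, and are given by polynomials with rational coefficients.

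*Definition 3.1* A *derivative test* is an algorithm that receives the number $p$ of constraints of a problem in $\mathcal P$. Its only other access to the problem is to request, adaptively, partial derivatives of $F,f,g_i$ of any order at the origin. It may stop and *reject* the origin, stop without a verdict, or run forever. The test is *correct* if it never rejects a problem for which the origin is a strict local optimal solution and $\Psi$ is single-valued and continuous.

Any necessary optimality condition gives a correct test if its violation can be confirmed by a finite computation with derivatives at the origin. This covers, for example, computably given multiplier rules in which polynomial relations between such derivatives are combined with any finite number of quantifiers over multipliers, directions and index sets.

**THEOREM 3.2** (i) *No algorithm decides whether the derivative data of a given problem* (13) *are compatible.*

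(ii) *For every correct derivative test there are infinitely many problems* (13) *that it does not reject, although the origin is not a local optimal solution of any realization of their derivative data.*

*Proof* Part (i) follows from Theorem 3.1 and the undecidability of the extension problem.

For (ii), suppose that a correct test rejects all problems (13) with incompatible data, except for those in a finite list.

This test cannot reject a problem (13) with compatible data. Indeed, a rejecting run uses only derivatives up to some finite order. It would therefore also reject the problem in Theorem 3.1(iii) for large $\nu$, contrary to correctness.

Given $(\Delta,A,\varphi)$, construct (13). If it is in the finite list, $\varphi$ has no extension. Otherwise run two procedures in parallel. The first is the test. The second enumerates all rational homogeneous polynomial maps $h$ of degree $\nu\ge2$ and checks whether the origin is locally optimal when the follower minimizes (14). Each such check is a sentence in the first-order theory of the reals and is decidable by Tarski's theorem, see [16].

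If $\varphi$ has no extension, the test rejects and, by Theorem 3.1, the enumeration never succeeds. If $\varphi$ has an extension, the enumeration succeeds and the test never rejects. This decides the extension problem, a contradiction. $\square$

**COROLLARY 3.1** *There is no strongest correct derivative test: for each one there is another that rejects a strictly larger set of problems.*

*Proof* Take one of the problems in Theorem 3.2(ii). The new test first rejects if it finds the derivative data of that problem, and otherwise runs the old test. $\square$

**COROLLARY 3.2** *Whenever the data of* (13) *are compatible, they have a polynomial realization with a local optimal solution at the origin. The least degree of such a realization is not bounded by any computable function of the data.*

*Proof* Existence is Theorem 3.1(iii). For a given degree, the existence of such a realization is a sentence in the first-order theory of the reals. A computable bound would therefore contradict Theorem 3.2(i). $\square$

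*Remark 3.1* The proof in [7] is a reduction from Hilbert's tenth problem. Combined with Theorem 3.1, it converts any system of Diophantine equations into a problem (13) whose data are compatible exactly when the system has an integer solution.

Theorem 3.2 concerns what can be inferred from derivatives at one point. Local optimality for a completely specified polynomial problem remains decidable, and conditions that use information on a whole neighborhood, such as calmness, are outside its scope.

For $n=10$ and $m=5$, the strongest necessary condition can thus be checked in polynomial time under (RC), and it is undecidable if the matrix in (8) is allowed to have rank $m-3$. We do not know whether it is decidable when the rank falls short by only one or two, or when the follower's feasible set is independent of $x$.
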